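# A NEYMAN–PEARSON LEMMA UNDER SELECTIVE LABELS AND ONE-SIDED RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an earlier decision determines which outcomes are recorded, the error rates of a classifier are only partially identified. The robust Neyman–Pearson (NP) problem asks for the smallest worst-case type II error among classifiers whose type I error is at most α under every plausible completion of the missing labels. The recent NPSL method treats this problem among thresholds of a given score. We characterize the solution among all randomized classifiers of the covariates. We assume that the plausible set is convex and *one-sided*, meaning that moving class 0 mass down a given ordering preserves plausibility. Up to ties, every optimal classifier draws random cutoffs in that ordering, pseudo-labels the unlabeled population by them, and applies a likelihood ratio test. Under the NPSL restrictions with a known class proportion, we obtain the cutoff distribution in closed form. In a smooth example, a tolerance δ costs order $\delta^{2/3}$ in power, while the best deterministic classifier loses order $\delta^{1/2}$. For the NPSL restrictions, a polynomial-time algorithm controls the worst-case type I error with high probability in finite samples, without regularity conditions on the score distributions. Under a slack condition, its excess type II error is of the order of a regression error plus a root-$N$ term that cannot be improved.

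## 1 INTRODUCTION

Neyman–Pearson classification caps the probability of the more serious error at α and makes the other error as rare as possible (Cannon et al., 2002; Scott & Nowak, 2005). With fully labeled data, the NP lemma says that the best classifier thresholds the likelihood ratio. This is the reason for training a score and then calibrating a threshold, as in the NP-umbrella algorithm (Tong et al., 2018). The lemma also supplies the oracle against which learned classifiers are measured (Tong, 2013).

Under selective labels (Lakkaraju et al., 2017), there is no identified likelihood ratio. A lender, for instance, never learns whether a declined applicant would have repaid. Anonymous (2026) proposed NPSL for this setting. It constrains the class proportions and score distributions of the unlabeled population, and calibrates a threshold against the worst labeling that meets the constraints. Under regularity conditions, its output converges to the best robust threshold of the given score.

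This leaves the counterpart of the NP lemma open. Once the likelihood ratio is unidentified, there is no reason for a threshold of any score to be optimal. Without the optimal classifier, one cannot tell how much power is lost to the missing labels and how much to the method.

The answer turns out to be a randomized form of an old heuristic in credit scoring. One labels declined applicants as good above a cutoff and bad below it, and then classifies as if those labels were real. Such pseudo-labels are the most optimistic ones possible, because they treat the ordering as a perfect separator. Nevertheless, the classifier that is best in the worst case is an average of rules of this kind. The restrictions affect it only through the distribution of the cutoffs, one likelihood ratio threshold, and the treatment of ties.

We make three contributions.

(i) *An NP lemma.* For every convex one-sided plausible set, all optimal classifiers have this form (Theorem 3.1). The ordering may come from one score, several scores, or the covariates themselves. For closed convex sets with a known class proportion, one-sidedness is also necessary, in the sense of Proposition 3.2.

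(ii) *An explicit solution.* Under the NPSL restrictions with a known class proportion, we give the optimal error at every level and the optimal cutoff for every weighting of the two errors (Theorem 3.4). In a smooth example, the optimal robust threshold is the best deterministic classifier, and its loss is of a larger order than the optimal loss (Proposition 5.1).

(iii) *NP oracle inequalities.* Under the NPSL restrictions, with the class proportion known only up to an interval, we give a polynomial-time algorithm with finite-sample type I error control. It approaches the best of all classifiers whenever three observable regression functions are estimated consistently (Theorem 4.1). Under a slack condition, its calibration error has the optimal order (Proposition 4.2).

### 1.1 Related Work

The closest work is Anonymous (2026), from which we take the model and the main example of restrictions. Our Lemma 3.3 extends its construction of an extremal labeling (its Theorem B.2) from threshold rules to arbitrary functions. The quantile coupling in our finite-sample proof follows its Lemma B.6. That paper asks for broader tractable classes of restrictions, and asks when risk control survives a violation of the restrictions. Lemma 3.3 and Corollary 3.5 address both questions at the population level.

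For hypotheses given by 2-alternating capacities, Huber & Strassen (1973) showed that a single likelihood ratio yields minimax tests at all levels. Proposition 5.1 shows that no deterministic score has this property under the NPSL restrictions in general. For general convex hypotheses, duality gives a likelihood ratio test for some least favorable pair, with the pair and the rule on ties left implicit (Cvitanić & Karatzas, 2001). Here those ties can have positive probability even for smooth distributions, so the rule on them is an essential part of the problem. Appendix A discusses further connections.

## 2 MODEL SETUP

### 2.1 Selective labels and the robust Neyman–Pearson objective

An observation is $(X,A,Y)$, with covariates $X$ in a measurable space $\mathcal X$. The label $Y\in\{0,1\}$ is seen only if $A=1$. The observable regression functions are
$$f_y(x)=\mathbb P(A=1,Y=y\mid X=x),\qquad g(x)=\mathbb P(A=0\mid X=x),$$
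so $f_0+f_1+g=1$. Let $a,b,c>0$ be the probabilities of the labeled class 0, labeled class 1, and unlabeled groups. Let $F_0,F_1,G$ be the laws of $X$ in these groups, and $P_X$ its overall law. We write $Qh=\int h\,dQ$.

A *completion* is a measurable $\eta:\mathcal X\to[0,1]$, viewed as a candidate for $\mathbb P(Y=0\mid X,A=0)$. Its class proportion is $p=p(\eta)=G\eta$. A *classifier* is a measurable $\phi:\mathcal X\to[0,1]$, giving the probability of predicting class 1. Its risks are
$$R_0(\phi;\eta)=\frac{aF_0\phi+cG(\eta\phi)}{a+cp},\qquad R_1(\phi;\eta)=\frac{bF_1(1-\phi)+cG((1-\eta)(1-\phi))}{b+c(1-p)}.$$

Given a nonempty set $\mathcal K$ of plausible completions, put $U_y(\phi)=\sup_{\eta\in\mathcal K}R_y(\phi;\eta)$. For $\alpha\in(0,1)$, a classifier is *optimal* if it attains
$$U_1^*=\inf\{U_1(\phi):U_0(\phi)\le\alpha\}.\tag{2.1}$$

### 2.2 Notation

Fix a preorder on $\mathcal X$, in which higher points are thought more likely to belong to class 1. Let $\Psi$ be the set of measurable nondecreasing functions from $\mathcal X$ to $[0,1]$. A *cutoff* is a set whose indicator lies in $\Psi$.

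In the *single-score case*, points are ordered by a fixed measurable $s:\mathcal X\to\mathbb R$. The cutoffs are then $\{s>u\}$, $\{s\ge u\}$, $\varnothing$ and $\mathcal X$. In this case we write $\bar G(u)=G(s>u)$, define $\bar F_y$ likewise, and set
$$T_\eta(u)=G(\eta\,\mathbb 1\{s>u\}),\qquad T_p^{\min}(u)=(\bar G(u)-(1-p))_+.$$
Every completion with proportion $p$ has $T_\eta\ge T^{\min}_p$. Equality holds for the *sorted* completion, which assigns class 0 to the lowest scores.

### 2.3 One-sided restrictions

We call $\eta'$ *better separated* than $\eta$ if $p(\eta')=p(\eta)$ and $G(\eta'\mathbb 1_I)\le G(\eta\mathbb 1_I)$ for every cutoff $I$. The set $\mathcal K$ is *one-sided* if it contains every completion that is better separated than one of its members. Such a restriction limits how badly the ordering can perform on the unlabeled population, and never how well.

**The NPSL restrictions are convex and one-sided.** Fix a single score, $0<p_-\le p_+<1$, and $\delta_0,\delta_1\ge0$. Multiplying through by the class proportions turns Equation (4.1) of Anonymous (2026) into
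$$p_-\le p\le p_+,\qquad \int_{\mathbb R}(T_\eta-B_j)_+\,du\le d_j\quad(j=0,1,2),\tag{2.2}$$
where
$$(B_0,d_0)=(p\bar F_0,\ p\delta_0),\qquad (B_1,d_1)=(\bar G-(1-p)\bar F_1,\ (1-p)\delta_1),\qquad (B_2,d_2)=(p\bar G,\ 0).$$
The cases $j=0,1$ are its two one-sided transport budgets, and $j=2$ is stochastic dominance between the unlabeled classes. The set is one-sided because lowering $T_\eta$ preserves (2.2). It is convex because $T_\eta$, $B_j$ and $d_j$ are affine in $\eta$.

**Other examples.** Upper bounds on the class 0 rate above any cutoff are convex and one-sided. So is a lower bound on the score's AUC in the unlabeled population, when $p$ is known. Restrictions on several scores are covered by ordering the vector of scores coordinatewise.

Pointwise sensitivity bounds $\eta_-\le\eta\le\eta_+$ can be added to any of these. To do so, write $\eta=\eta_-+(\eta_+-\eta_-)\tilde\eta$ and replace $(f_0,f_1,g)$ by
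$$\big(f_0+\eta_-g,\ \ f_1+(1-\eta_+)g,\ \ (\eta_+-\eta_-)g\big).$$
The induced restriction on $\tilde\eta$ is again convex and one-sided.

## 3 THE OPTIMAL CLASSIFIER

### 3.1 A Neyman–Pearson lemma

For a weight $\lambda\in[0,1]$ and cutoffs $I_0,I_1$, define
$$L_{\lambda,I_0,I_1}=\lambda\,(f_1+g\mathbb 1_{I_1})-(1-\lambda)\,(f_0+g\mathbb 1_{I_0^c}).\tag{3.1}$$
We call $\mathbb 1\{L_{\lambda,I_0,I_1}>0\}$ a *cutoff rule*. It is a likelihood ratio test whose numerator counts the unlabeled points in $I_1$ as class 1, and whose denominator counts those outside $I_0$ as class 0.

Given nonnegative estimates $\hat f_0,\hat f_1,\hat g$, let $\Phi$ be the set of mixtures of the cutoff rules built from them. Write
$$\mathrm{err}=P_X\big(|\hat f_0-f_0|+|\hat f_1-f_1|+|\hat g-g|\big).$$

**Theorem 3.1** (NP lemma under selective labels)**.** *Let $\mathcal K$ be nonempty, convex and one-sided, and let $\alpha\in(0,1)$.*

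*(i) An optimal classifier exists. For every optimal $\phi$, there are $\lambda\in(0,1]$ and $\psi_0,\psi_1\in\Psi$ with the following property. If $V$ is uniform on $[0,1]$ and $I_y=\{\psi_y>V\}$, then for $P_X$-almost every $x$,*
$$\mathbb P\{L_{\lambda,I_0,I_1}(x)>0\}\ \le\ \phi(x)\ \le\ \mathbb P\{L_{\lambda,I_0,I_1}(x)\ge0\}.\tag{3.2}$$
*If $p$ is constant on $\mathcal K$, one may take $\psi_0=\psi_1$.*

*(ii) For any nonnegative estimates,*
$$\inf\{U_1(\phi):\phi\in\Phi,\ U_0(\phi)\le\alpha\}\le U_1^*+\frac{2\,\mathrm{err}}{ab\alpha}.$$

All proofs are in Appendix B. The class $\Phi$ does not depend on $\mathcal K$ or α. With a single score, it is generated by a three-parameter family, whatever the dimension of $X$.

Suppose now that $p$ is known, meaning constant on $\mathcal K$. Put $\pi_0=a+cp$ and $\pi_1=1-\pi_0$, and define the weighted risk
$$W_\lambda(\phi)=(1-\lambda)\pi_0U_0(\phi)+\lambda\pi_1U_1(\phi).$$
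For $\lambda>0$, any minimizer of $W_\lambda$ is optimal at its own level $U_0(\phi)$. With $\psi_0=\psi_1=\psi$, the left side of (3.2) becomes
$$\phi_{\lambda,\psi}=\begin{cases}1,& f_0+g<\lambda,\\ \psi,& f_0<\lambda\le f_0+g,\\ 0,&\lambda\le f_0.\end{cases}\tag{3.3}$$
The interval $[f_0,f_0+g]$ is the assumption-free bound of Manski (1989) on $\mathbb P(Y=0\mid X)$. The rule follows this bound whenever it settles the decision. Otherwise it runs a lottery whose odds increase along the ordering.

**Proposition 3.2** (One-sidedness is the exact condition)**.** *Fix $G$ and the preorder. Let $\mathcal K$ be nonempty, convex and closed in $L^1(G)$, with $p$ constant on $\mathcal K$. Then $\mathcal K$ is one-sided if and only if, for all $(a,b,c,F_0,F_1)$ and all $\lambda\in(0,1)$, some $\phi_{\lambda,\psi}$ with $\psi\in\Psi$ minimizes $W_\lambda$.*

### 3.2 The explicit solution for a single score

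With a single score, the search over completions reduces to sliding one curve downward.

**Lemma 3.3** (Sliding)**.** *In the single-score case, let $k:\mathcal X\to[0,1]$ be measurable, $p\in[0,1]$, and $r\ge(Gk-p)_+$. There is a completion $\eta_{k,p,r}$ with proportion $p$ such that*
$$T_{\eta_{k,p,r}}=\max\{T_k-r,\ T^{\min}_p\},\qquad G(k-\eta_{k,p,r})_+\le r.$$
*A one-sided set contains $\eta_{k,p,r}$ if and only if it contains some $\eta$ with $p(\eta)=p$ and $G(k-\eta)_+\le r$.*

Write $r_{\mathcal K}(k,p)=\inf\{r\ge(Gk-p)_+:\eta_{k,p,r}\in\mathcal K\}$. This number can be found by bisection using only a membership test for $\mathcal K$. For any deterministic classifier $\phi$, we have $G(\eta\phi)=G\phi-G(\phi-\eta)_+$. Hence
$$\sup\{G(\eta\phi):\eta\in\mathcal K,\ p(\eta)=p\}=G\phi-r_{\mathcal K}(\phi,p).\tag{3.4}$$
This extends the NPSL risk calculation to all deterministic classifiers and all one-sided restrictions.

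To find the optimal classifier, let $k_\lambda$ be $(\lambda-f_0)/g$ clipped to $[0,1]$, with any value where $g=0$. This is the completion that brings $\mathbb P(Y=0\mid X)$ closest to λ. For the restrictions (2.2), define a gap curve, a residual budget and a water level:
$$D_j=T_{k_\lambda}-\max\{B_j,T_p^{\min}\},\qquad e_j=d_j-\int(T_p^{\min}-B_j)_+\,du,$$
$$r_j=\min\Big\{r:\int_{\mathbb R}(D_j-r)_+\,du\le e_j\Big\}.$$

**Theorem 3.4** (Closed form)**.** *In the single-score case, let $\mathcal K$ be nonempty, convex and one-sided, with $p$ known. For $\lambda\in(0,1]$,*
$$w_\lambda:=\min_\phi W_\lambda(\phi)=\lambda\pi_1-P_X(\lambda-f_0-g)_+-c\,r_{\mathcal K}(k_\lambda,p).\tag{3.5}$$
*At every level α,*
$$U_1^*=\max_{0<\lambda\le1}\frac{w_\lambda-(1-\lambda)\pi_0\alpha}{\lambda\pi_1}.$$

*If $\mathcal K$ is given by (2.2), then $r_{\mathcal K}(k_\lambda,p)=\max_jr_j$. Let $j$ attain this maximum. Then $\phi_{\lambda,\psi}$ minimizes $W_\lambda$ for the following ψ.*

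*(a) If $r_j>(Gk_\lambda-p)_+$ and $e_j>0$, take $\psi(x)=\mathbb P\{\tau<s(x)\}$, where τ is uniform on $\{u:D_j(u)>r_j\}$.*

*(b) If $r_j>(Gk_\lambda-p)_+$ and $e_j=0$, take $\psi=\mathbb 1\{s>u\}$ with $D_j(u)=r_j$, or $\psi=\mathbb 1\{s\ge u\}$ with $D_j(u-)=r_j$. One of these exists.*

*(c) Otherwise, take the constant $\psi=\mathbb 1\{Gk_\lambda>p\}$.*

Only one restriction enters the rule. This reflects a general limit on what is gained by combining one-sided assumptions.

**Corollary 3.5.** *In the single-score case, let $\mathcal K$ be a nonempty intersection of finitely many convex one-sided sets $\mathcal K_j$.*

*(i) Suppose all the $\mathcal K_j$ fix the same $p$. For each $\lambda\in(0,1]$, some single $\mathcal K_j$ gives the same minimal weighted risk as $\mathcal K$.*

*(ii) Whether or not $p$ is known, each deterministic classifier has the same worst-case type I risk over $\mathcal K$ as over some $\mathcal K_i\cap\mathcal K_j$.*

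In particular, the population guarantee of an NPSL threshold rests on at most two of its restrictions. It remains true if the others fail.

## 4 FINITE-SAMPLE RESULTS

In this section $\mathcal K$ is given by (2.2), and $p$ need not be known. We condition on training data that supply $s$ and $(\hat f_0,\hat f_1,\hat g)$. As in Section 4 of Anonymous (2026), the calibration set consists of independent samples from $F_0,F_1,G$, of fixed sizes $n_0=aN$, $n_1=bN$ and $m=cN$.

Define the convex functionals
$$E_0(\phi)=\sup_{\eta\in\mathcal K}\,(a+cp)\{R_0(\phi;\eta)-\alpha\},\qquad E_{1,\beta}(\phi)=\sup_{\eta\in\mathcal K}\,(b+c(1-p))\{R_1(\phi;\eta)-(1-\beta)\}.\tag{4.1}$$
Thus $E_0\le0$ means type I error control, and $E_{1,\beta}\le0$ means worst-case power at least β. Hats denote the same objects computed from the three empirical laws.

**Algorithm 1** Calibration with random cutoffs

**Require:** Score and fitted functions; calibration data; α; failure probability $\zeta\in(0,1)$; $p_\pm,\delta_0,\delta_1$.

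1. Set $\varepsilon=C_0\sqrt{\log(2/\zeta)/\min(n_0,n_1,m)}$, for a sufficiently large universal constant $C_0$.
2. Let $\widehat{\mathcal K}$ contain the $\eta\in[0,1]^m$ with $p_-\le p(\eta)\le p_+$ and $\int(\widehat T_\eta-\widehat B_j-\varepsilon)_+\,du\le d_j$ for $j=0,1,2$.
3. List the fitted cutoff rules that differ on the calibration set.
4. Find the largest $\beta\in\{0,1/N,\dots,1\}$ for which some mixture $\hat\phi$ of these rules has $\widehat E_0(\hat\phi)\le-\varepsilon$ and $\widehat E_{1,\beta}(\hat\phi)\le0$.
5. Return $\hat\phi$. If $\widehat{\mathcal K}$ is empty or no β is feasible, return $\hat\phi\equiv0$.

Step 2 relaxes the curves rather than the budgets, which is why no tail condition is needed. To measure the cost of this relaxation, let $\mathcal K^\varepsilon$ be defined by (2.2) with $B_j+2\varepsilon$ in place of $B_j$, and put
$$\Delta(\varepsilon)=\sup_{\eta\in\mathcal K^\varepsilon}\ \inf_{\eta'\in\mathcal K}\|T_\eta-T_{\eta'}\|_\infty.$$

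For $\sigma\in(0,1]$, we say that the restrictions have *slack* σ if there is an $\eta^\circ\in\mathcal K$ such that each $j\in\{0,1\}$ satisfies one of the following.

- **(S1)** $T_p^{\min}\le B_j$ for all $p\in[p_-,p_+]$.
- **(S2)** All scores lie in $[0,1]$, and $\eta^\circ$ satisfies restriction $j$ with $d_j-\sigma$ in place of $d_j$.

Condition (S1) says that sorted completions use none of the budget. It allows $\delta_j=0$.

**Theorem 4.1** (NP oracle inequalities)**.** *Suppose the set $\mathcal K$ in (2.2) is nonempty. Algorithm 1 requires at most $N+2$ linear programs of size polynomial in $N$. With probability at least $1-\zeta$,*
$$U_0(\hat\phi)\le\alpha\qquad\text{and}\qquad U_1(\hat\phi)\le U_1^*+\frac{C}{ab\alpha}\big\{\mathrm{err}+\varepsilon+\Delta(\varepsilon)\big\},$$
*where $C$ is universal. For every fixed observed law, $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$. If the restrictions have slack σ, then $\Delta(\varepsilon)\le4\varepsilon/\sigma$.*

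The type I guarantee holds over all plausible completions at once, however poor the fitted functions are. The benchmark $U_1^*$ ranges over all classifiers. By comparison, the consistency result for NPSL concerns the best threshold, and assumes subgaussian tails, continuity and a unique solution.

**Proposition 4.2** (Lower bound)**.** *Let $0<\sigma\le1/16$ and $\zeta\le1/4$, and let $N$ be a multiple of 4. Take $\alpha=1/16$, $a=b=1/4$ and $p_\pm=1/2$. There are tolerances $\delta_0,\delta_1$ and two observed laws, both with slack σ and with the same $(f_0,f_1,g)$, for which the following holds. Any procedure that has $U_0(\hat\phi)\le\alpha$ with probability at least $1-\zeta$ under both laws satisfies*
$$U_1(\hat\phi)-U_1^*\ge\frac3{512}\min\Big\{1,\frac1{\sigma\sqrt N}\Big\}$$
*with probability at least $1/2$ under the first.*

## 5 THE COST OF USING A THRESHOLD

We compare the two oracles in a setting that favors thresholds, where the score is the only covariate and ranks the labeled population correctly.

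Let $X=s(X)$ be uniform on $[0,1]$ and independent of $A$. Write $\mathbb P(Y=0\mid A=1,X=1-z)=\pi(z)$. Assume that π is continuously differentiable, with $0<\pi<1$ and $\pi'>0$. Put $\Gamma(z)=\int_0^z\pi$, and impose (2.2) with $p_\pm=p=\Gamma(1)$.

Let $e=\min\{p\delta_0,(1-p)\delta_1\}$, and let $z_\alpha$ solve $\Gamma(z_\alpha)=\alpha p$. If the labels were missing completely at random, the classical NP oracle would have type II risk $R^*=1-(z_\alpha-\alpha p)/(1-p)$.

**Proposition 5.1.** *In this example, the optimal robust threshold is optimal among all deterministic classifiers. Let $U_1^{\det}$ be its worst-case type II risk. As $e\to0$, with π and $\pi'$ evaluated at $z_\alpha$,*
$$U_1^*-R^*\sim\frac{(9\pi'/32)^{1/3}}{(1-p)\pi}\,(ce)^{2/3},\qquad U_1^{\det}-R^*\sim\frac{c\sqrt{2\pi(1-\pi)}}{(1-p)\pi}\,e^{1/2}.$$

For small tolerances, almost all the power lost by the optimal robust threshold is therefore avoidable. Against a fixed threshold, the worst completion spends its whole budget at one point. A random cutoff forces it to spread that budget over an interval.

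The proof also identifies the optimal error curve near $z_\alpha$ for small $e$. It is traced by the midpoints of the chords that cut area $ce$ from the graph of Γ. This is the floating curve of convex geometry, where the exponent $2/3$ is classical (Schütt & Werner, 1990).

## 6 CONCLUSION

Under convex one-sided restrictions, the robust NP oracle is a likelihood ratio test applied to randomly cut pseudo-labels. Under the NPSL restrictions, it can be approached in polynomial time with finite-sample type I error control.

Several limits remain. The closed form needs a single score and a known class proportion. The finite-sample theory covers only the NPSL restrictions. The risks average over the classifier's randomization, which some applications may not permit. Finally, every guarantee depends on restrictions that the observed data cannot verify.

## A EXTENDED RELATED WORK

**Reject inference.** Assigning declined applicants to classes by a score cutoff is a standard heuristic, known as reclassification. Hand & Henley (1993) and Ehrhardt et al. (2021) explain why reject inference needs untestable assumptions. Theorem 3.1 identifies assumptions under which a randomized version of the heuristic is minimax.

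**Decisions under partial identification.** Rambachan et al. (2026) use pointwise sensitivity bounds, and Mansouri (2026) studies tail-risk certification under selective labels. The value of randomized decisions under ambiguity is known from minimax-regret treatment choice (Manski, 2007). Ji et al. (2023) use duality to obtain bounds that remain valid when regression estimates are wrong. Lemma B.1 plays a similar role here, and also determines the classifier.

**Robust testing and NP learning.** Gao et al. (2018) test between separate Wasserstein balls, and Saha & Ramdas (2026) study asymptotically optimal robust tests beyond least favorable pairs. Our problem concerns one observation, with the two classes tied together by a known covariate law. Optimizing over mixtures under a tightened empirical constraint follows Rigollet & Tong (2011).

## B PROOFS

We use two standard facts.

**Fact 1** (Sion, 1958)**.** *Let $C$ and $D$ be convex subsets of topological vector spaces, with $C$ compact. Let $h$ be convex and lower semicontinuous on $C$, and concave and upper semicontinuous on $D$. Then $\min_C\sup_Dh=\sup_D\min_Ch$.*

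We apply this in the weak topology of $L^2$, in which the $[0,1]$-valued functions form a compact set. The set Ψ is also weakly compact. It is convex, and it is norm closed because a pointwise limit superior of nondecreasing functions is nondecreasing.

**Fact 2** (see Boucheron et al., 2005, Section 3)**.** *Consider a class of $[0,1]$-valued functions with expected Rademacher complexity $\mathfrak R_n$. With probability at least $1-\zeta$, its empirical means on $n$ i.i.d. points are uniformly within $2\mathfrak R_n+\sqrt{2\log(2/\zeta)/n}$ of their expectations. A class of sets with VC dimension $v$ has $\mathfrak R_n\le C\sqrt{v/n}$. The complexity is unchanged by taking mixtures, is subadditive under differences, and at most doubles under $h\mapsto h_+$.*

### B.1 Proof of Theorem 3.1

For $\theta\in[0,1]$, write $S_\theta(\phi)=\sup_{\eta\in\mathcal K}G(\eta(\phi-\theta))$. The functionals (4.1), now for a general $\mathcal K$, are
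$$E_0(\phi)=aF_0(\phi-\alpha)+cS_\alpha(\phi),\qquad E_{1,\beta}(\phi)=-(bF_1+cG)(\phi-\beta)+cS_\beta(\phi).\tag{B.1}$$
The key step reduces the worst case for an arbitrary classifier to the worst case for a monotone one.

**Lemma B.1.** *If $\mathcal K$ is nonempty, convex and one-sided, then every classifier φ satisfies*
$$S_\theta(\phi)=\min_{\psi\in\Psi}\{G(\phi-\psi)_++S_\theta(\psi)\}.$$

We call a minimizer a *certificate* for $S_\theta(\phi)$.

*Proof.* The inequality "≤" follows from $\eta\phi\le(\phi-\psi)_++\eta\psi$.

For the reverse, fix $\eta\in\mathcal K$. Let $\mathcal M$ be the cone of bounded measurable nondecreasing functions, which contains the constants of both signs. By the layer-cake formula, $\inf_{\psi\in\mathcal M}G((\eta-\eta')\psi)$ equals $0$ if $\eta'$ is better separated than η, and equals $-\infty$ otherwise. Fact 1 therefore gives
$$\sup_{\eta'\text{ better separated}}G(\eta'\phi)=\sup_{0\le\eta'\le1}\ \inf_{\psi\in\mathcal M}G\big(\eta'(\phi-\psi)+\eta\psi\big)=\inf_{\psi\in\mathcal M}G\big((\phi-\psi)_++\eta\psi\big).$$
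The last integrand is nonincreasing in ψ for $\psi\le0$ and nondecreasing for $\psi\ge1$. Clipping ψ to $[0,1]$ cannot increase it, so the infimum may be taken over Ψ.

Every better separated $\eta'$ lies in $\mathcal K$ and has proportion $p(\eta)$. Hence
$$S_\theta(\phi)\ge\sup_{\eta\in\mathcal K}\ \min_{\psi\in\Psi}\{G(\phi-\psi)_++G(\eta(\psi-\theta))\}.$$
A second application of Fact 1 exchanges the supremum and the minimum. □

We now prove the theorem in three steps.

*Step 1: existence and a multiplier.* Both $U_0$ and $U_1$ are suprema of weakly continuous affine functions on $L^2(P_X)$, and $\phi=0$ is feasible. So an optimal classifier exists. Let $\phi^*$ be any one, put $\beta^*=1-U_1^*$, and write $E_1=E_{1,\beta^*}$.

No classifier has both $E_0<0$ and $E_1<0$, since it would improve on $\phi^*$. The convex set of pairs that dominate some $(E_0(\phi),E_1(\phi))$ can thus be separated from the open negative quadrant. This gives $\lambda^*\in[0,1]$ such that $(1-\lambda^*)E_0+\lambda^*E_1\ge0$ for all classifiers. Since $E_0(\phi^*),E_1(\phi^*)\le0$, the classifier $\phi^*$ minimizes this combination. Since $E_0(0)\le-a\alpha<0$, we have $\lambda^*>0$.

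*Step 2: the form of the classifier.* Let $\psi_0$ and $\psi_1$ be certificates for $S_\alpha(\phi^*)$ and $S_{\beta^*}(\phi^*)$. If $p$ is constant, then $S_\theta=S_0-\theta p$, and we take $\psi_0=\psi_1$.

For $\lambda\in[0,1]$, let $L_t$ be (3.1) with $I_y=\{\psi_y>t\}$. It is nonincreasing in $t$. Insert the upper bound of Lemma B.1 into (B.1), and use $(\phi-\psi)_+=\int_0^\phi\mathbb 1\{\psi\le t\}\,dt$. For every φ, this yields
$$(1-\lambda)E_0(\phi)+\lambda E_1(\phi)\le J_\lambda(\phi):=\kappa_\lambda-\int\!\int_0^{\phi(x)}L_t(x)\,dt\,dP_X(x),\tag{B.2}$$
where $\kappa_\lambda$ does not depend on φ. Equality holds at $\phi^*$.

By Step 1, $\phi^*$ therefore minimizes $J_{\lambda^*}$. This minimization is pointwise. Its solutions are exactly the functions that lie almost everywhere between $|\{t\in[0,1]:L_t>0\}|$ and $|\{t\in[0,1]:L_t\ge0\}|$. This proves (i).

*Step 3: fitted rules.* For any $\lambda\in[0,1]$, form $\hat L_t$ from the estimates and the same certificates. Put $\phi_\lambda=|\{t\in[0,1]:\hat L_t>0\}|$, which belongs to Φ. It maximizes $\int_0^\phi\hat L_t\,dt$ pointwise, so
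$$J_\lambda(\phi_\lambda)-J_\lambda(\phi^*)\le\int\!\int_0^1|L_t-\hat L_t|\,dt\,dP_X\le\mathrm{err}.$$
Also $J_\lambda(\phi^*)\le0$. By (B.2), $\inf_\Phi\{(1-\lambda)E_0+\lambda E_1\}\le\mathrm{err}$ for every λ. Since Φ is convex, separation in the plane gives
$$\inf_{\phi\in\Phi}\max\{E_0(\phi),E_1(\phi)\}\le\mathrm{err}.\tag{B.3}$$

Take $\xi>\mathrm{err}$ and $\phi^\circ\in\Phi$ with $E_0(\phi^\circ),E_1(\phi^\circ)\le\xi$. Put $\rho=\xi/(a\alpha)$. The zero classifier is the cutoff rule with $\lambda=0$, and it has $U_1\le U_1^*+2\xi/(ab\alpha)$ if $\rho\ge1$.

If $\rho<1$, let $\phi=(1-\rho)\phi^\circ\in\Phi$. Convexity, together with $E_0(0)\le-a\alpha$ and $E_1(0)\le1$, gives $E_0(\phi)\le0$ and $E_1(\phi)\le\xi+\rho$. Thus $U_0(\phi)\le\alpha$ and
$$U_1(\phi)\le U_1^*+\frac{\xi+\rho}{b}\le U_1^*+\frac{2\xi}{ab\alpha}.$$
Letting ξ decrease to err proves (ii). □

### B.2 Proof of Proposition 3.2

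With $p$ known, both risks increase with $G(\eta\phi)$. Consequently
$$W_\lambda(\phi)=\lambda\pi_1-\inf_{\eta\in\mathcal K}P_X\big(\phi\,(\lambda-f_0-\eta g)\big).\tag{B.4}$$

Suppose $\mathcal K$ is one-sided. Let $\phi^*$ minimize $W_\lambda$, and let ψ be a certificate for $S_0(\phi^*)$. By Lemma B.1,
$$W_\lambda(\phi)\le\lambda\pi_1+cS_0(\psi)+P_X\big(g(\phi-\psi)_+-(\lambda-f_0)\phi\big),$$
with equality at $\phi^*$. The rule $\phi_{\lambda,\psi}$ minimizes the integrand pointwise, so it also minimizes $W_\lambda$.

Conversely, suppose that some $\eta'\notin\mathcal K$ is better separated than some $\eta^\circ\in\mathcal K$. Let $D>0$ be the $L^1(G)$ distance from $\eta'$ to $\mathcal K$. Fix $0<t<D/2$ and put $k=(1-t)\eta'+t/2$, so that $0<k<1$. Choose
$$P_X=G,\qquad g=\lambda=\tfrac12,\qquad f_0=\tfrac{1-k}2,\qquad f_1=\tfrac k2.$$
By (B.4), minimizing $W_\lambda$ means maximizing $\inf_\eta G(\phi(k-\eta))$.

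By Fact 1, the maximum is $\inf_\eta G(k-\eta)_+$. This is at least $(D-t)/2$, because equal proportions give $G(\eta'-\eta)_+=\frac12G|\eta'-\eta|$. On the other hand, $\phi_{\lambda,\psi}=\psi$, and its value is at most $G(\psi(k-\eta^\circ))\le t/2<(D-t)/2$. So no such rule is a minimizer. □

### B.3 Proof of Lemma 3.3

For $X\sim G$, define the descending rank $Z=\bar G(s(X))+V\,G\{s=s(X)\}$, where $V$ is an independent uniform variable. Then $Z$ is uniform, and $\{s(X)>u\}=\{Z\le\bar G(u)\}$ almost surely.

The *rank curve* $H_\eta(z)=\mathbb E[\eta(X)\mathbb 1\{Z\le z\}]$ is nondecreasing and 1-Lipschitz. It satisfies $H_\eta(0)=0$, $H_\eta(1)=p(\eta)$ and $T_\eta=H_\eta\circ\bar G$. Conversely, any nondecreasing 1-Lipschitz $H$ with $H(0)=0$ gives a completion $\mathbb E[H'(Z)\mid X]$, with tail $H\circ\bar G$ and proportion $H(1)$.

Now put
$$H(z)=\max\{0,\ H_k(z)-r,\ z-(1-p)\}.$$
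Then $H(0)=0$ and $H(1)=p$. The three terms have slopes $0$, in $[0,1]$, and $1$. They therefore attain the maximum in this order, on intervals with endpoints $0\le z_1\le z_2\le1$.

Let $\tilde\eta$ equal $0$, $k(X)$ and $1$ when $Z$ lies in the respective intervals. Then $\mathbb E[\tilde\eta\mathbb 1\{Z\le z\}]=H(z)$ and $\mathbb E(k(X)-\tilde\eta)_+=H_k(z_1)\le r$. By Jensen's inequality, $\eta_{k,p,r}=\mathbb E[\tilde\eta\mid X]$ has the stated properties.

Finally, suppose $p(\eta)=p$ and $G(k-\eta)_+\le r$. Then $T_\eta\ge T_k-r$ and $T_\eta\ge T_p^{\min}$. So $\eta_{k,p,r}$ is better separated than η, which proves the equivalence. □

### B.4 Proof of Theorem 3.4

For $0\le\eta\le1$,
$$(\lambda-f_0-\eta g)_+=(\lambda-f_0-g)_++g\,(k_\lambda-\eta)_+.$$
Applying Fact 1 to (B.4), followed by this identity and Lemma 3.3, gives (3.5).

Evaluating $W_\lambda$ at an optimal classifier shows that $w_\lambda\le(1-\lambda)\pi_0\alpha+\lambda\pi_1U_1^*$. Equality holds at the multiplier $\lambda^*$ of Appendix B.1. This proves the formula for $U_1^*$.

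Now let $\mathcal K$ be given by (2.2). Write $k=k_\lambda$ and $B_j^+=\max\{B_j,T_p^{\min}\}$. Since $T_\eta\ge T_p^{\min}$, restriction $j$ is equivalent to
$$\int(T_\eta-B_j^+)_+\,du\le e_j.\tag{B.5}$$
In particular, $e_j\ge0$. For $\eta=\eta_{k,p,r}$, the left side of (B.5) equals $\int(D_j-r)_+\,du$.

The curve $D_j$ is right-continuous with left limits. It tends to $0$ at $+\infty$ and to $Gk-p$ at $-\infty$. Hence $r_j\ge(Gk-p)_+$, and the minimum defining $r_j$ is attained by monotone convergence. It follows that $r_{\mathcal K}(k,p)=\max_jr_j$.

Checking the three regions of (3.3) gives
$$\phi_{\lambda,\psi}\,(\lambda-f_0-\eta g)\ge(\lambda-f_0-g)_++g\,\psi\,(k-\eta).$$
By (B.4) and (3.5), it remains to show that $G(\psi(k-\eta))\ge r_j$ for every $\eta\in\mathcal K$, where $j$ attains the maximum.

*Case (a).* The map $r\mapsto\int(D_j-r)_+\,du$ is finite and continuous for $r>(Gk-p)_+$, so it equals $e_j$ at $r_j$. The set $O=\{D_j>r_j\}$ is thus bounded and has positive length. By (B.5),
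$$G(\psi(k-\eta))=\frac1{|O|}\int_O\big(D_j-(T_\eta-B_j^+)\big)\,du\ge\Big(r_j+\frac{e_j}{|O|}\Big)-\frac{e_j}{|O|}=r_j.$$

*Case (b).* Right-continuity gives $T_\eta\le B_j^+$ everywhere and $r_j=\sup D_j$. This supremum exceeds both limits at infinity, so it is attained as a value or as a left limit. The inequality $T_k-T_\eta\ge D_j$ at that point proves the claim.

*Case (c).* Here $G(\psi(k-\eta))=(Gk-p)_+=r_j$. □

### B.5 Proof of Corollary 3.5

The completion $\eta_{k,p,r}$ does not depend on the restrictions, and its membership in a one-sided set is monotone in $r$. Hence $r_{\mathcal K}=\max_jr_{\mathcal K_j}$, and (i) follows from (3.5).

For (ii), fix $t>U_0(\phi)$. The condition $R_0(\phi;\eta)\ge t$ is a linear inequality in η. Each set
$$\mathcal P_j=\{p(\eta):\eta\in\mathcal K_j,\ R_0(\phi;\eta)\ge t\}$$
is therefore an interval. For deterministic φ, the condition reads
$$G(\phi-\eta)_+\le r(p):=G\phi+\frac{aF_0\phi-t(a+cp)}c.$$
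If some $p$ lay in every $\mathcal P_j$, then $\eta_{\phi,p,r(p)}$ would lie in $\mathcal K$ and have risk at least $t$, which is impossible.

A finite family of intervals with empty intersection has two members with empty intersection. For that pair, the worst-case risk is at most $t$. There are finitely many pairs, so letting $t$ decrease to $U_0(\phi)$ completes the proof. □

### B.6 Proof of Theorem 4.1

*Step 1: computation and concentration.* On any $n$ points, each cutoff has at most $n+1$ patterns. For fixed cutoffs, the rule is monotone in λ. The fitted cutoff rules thus have at most $(n+1)^3$ patterns, which can be listed by sorting. In particular, their VC dimension is bounded by a universal constant.

The integrals defining $\widehat{\mathcal K}$ are finite sums. So $\widehat{\mathcal K}$ is described by $O(N)$ linear inequalities with auxiliary variables, and one linear program checks whether it is empty. For fixed β, dualizing the two maximizations over $\widehat{\mathcal K}$ turns Step 4 of the algorithm into a linear program. Every member of Φ agrees on the sample with a mixture of the listed rules.

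Members of Ψ are mixtures of cutoffs. By Fact 2, for large $C_0$, the following quantities are all at most $\varepsilon/3$ with probability at least $1-\zeta$:

- the uniform errors of the three empirical score tails;
- $|(\widehat F_y-F_y)\phi|$, for $\phi\in\Phi$ and $y=0,1$;
- $|(\widehat G-G)(\phi-\psi)_+|$, for $\phi\in\Phi$ and $\psi\in\Psi$.

We work on this event.

*Step 2: comparing the two problems.* Given $\eta\in\mathcal K$ with rank curve $H$, Appendix B.3 supplies an empirical completion $\hat\eta$ with the same proportion and with tail $H\circ\widehat{\bar G}$. Then
$$\|\widehat T_{\hat\eta}-T_\eta\|_\infty\le\varepsilon/3,\qquad\|\widehat B_j-B_j\|_\infty\le2\varepsilon/3.$$
Hence $\hat\eta\in\widehat{\mathcal K}$. The same construction in reverse sends each member of $\widehat{\mathcal K}$ to a member of $\mathcal K^\varepsilon$, with the same proportion and with tail error at most $\varepsilon/3$.

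For $\psi\in\Psi$, the quantity $G(\eta\psi)$ is an average of values and limits of $T_\eta$. Also, $p(\eta)$ is the limit of $T_\eta$ at $-\infty$. Therefore, for $\theta\in[0,1]$,
$$S_\theta(\psi)\le\widehat S_\theta(\psi)+\varepsilon/3,\qquad\widehat S_\theta(\psi)\le S_\theta(\psi)+\varepsilon/3+2\Delta(\varepsilon).$$

The set $\widehat{\mathcal K}$ is nonempty, convex and one-sided, so Lemma B.1 applies to both problems. Use an empirical certificate for the first inequality and a population certificate for the second. Both then extend to all $\phi\in\Phi$, at an extra cost of $\varepsilon/3$. By (B.1), for $E=E_0$ and for every $E=E_{1,\beta}$,
$$E(\phi)-\varepsilon\le\widehat E(\phi)\le E(\phi)+\varepsilon+2\Delta(\varepsilon)\qquad(\phi\in\Phi).\tag{B.6}$$

*Step 3: the two risks.* Either $\hat\phi=0$ or $\widehat E_0(\hat\phi)\le-\varepsilon$. In both cases $E_0(\hat\phi)\le0$, so $U_0(\hat\phi)\le\alpha$.

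By (B.3) and (B.6), some $\phi^\circ\in\Phi$ has
$$\widehat E_0(\phi^\circ),\ \widehat E_{1,\beta^*}(\phi^\circ)\le\xi:=\mathrm{err}+2\varepsilon+2\Delta(\varepsilon).$$
Put $\rho=(\xi+\varepsilon)/(a\alpha)$ and $\beta'=\beta^*-(\xi+\rho)/b$. If $\rho\ge1$ or $\beta'<0$, the claimed bound is trivial.

Otherwise, let $\phi=(1-\rho)\phi^\circ$. By convexity, $\widehat E_0(\phi)\le-\varepsilon$ and $\widehat E_{1,\beta^*}(\phi)\le\xi+\rho$. Lowering β by $y$ lowers $\widehat E_{1,\beta}$ by at least $by$. The algorithm therefore finds some $\beta\ge\beta'-1/N$.

By (B.6), its output has $E_{1,\beta}(\hat\phi)\le\varepsilon$. Thus
$$U_1(\hat\phi)\le1-\beta+\frac\varepsilon b\le U_1^*+\frac{\xi+\rho+\varepsilon}{b}+\frac1N.$$
Since $1/N\le\varepsilon$, this is the stated inequality.

*Step 4: the relaxation error.* Let $\eta_n\in\mathcal K^{\varepsilon_n}$ with $\varepsilon_n\to0$. By the Arzelà–Ascoli theorem, their rank curves converge uniformly along a subsequence. The limit defines a completion, which satisfies (2.2) by Fatou's lemma. Hence $\Delta(\varepsilon)\to0$.

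Now assume slack σ, and let $\eta\in\mathcal K^\varepsilon$. By Lemma 3.3, there is a completion $\eta'$ with the same proportion and with tail $\max\{T_\eta-2\varepsilon,T^{\min}_p\}$. This tail lies between $T_\eta-2\varepsilon$ and $T_\eta$.

Under (S1), which always holds for $j=2$, we have $(T_{\eta'}-B_j)_+=(T_\eta-B_j-2\varepsilon)_+$. So $\eta'$ satisfies restriction $j$. Under (S2), the integrand vanishes outside $[0,1]$, so $\eta'$ exceeds budget $j$ by at most $2\varepsilon$.

Put $t=\min\{1,2\varepsilon/\sigma\}$. By convexity, $(1-t)\eta'+t\eta^\circ\in\mathcal K$. Its tail is within $2\varepsilon+t\le4\varepsilon/\sigma$ of $T_\eta$. □

### B.7 Proof of Proposition 4.2

Put $\gamma=8\sigma$, $\delta_0=1$ and $\delta_1=(1-\gamma)/2+\gamma/4$. Let $\mathcal X$ have five points, each belonging to only one group:

- $F_0$ sits on one point with score $0$;
- $F_1$ puts masses $1-\theta$ and θ on two points with scores γ and $1$;
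- $G$ is uniform on two points $v,v'$ with scores $0$ and γ.

The functions $(f_0,f_1,g)$ are the group indicators and do not depend on θ. A completion with proportion $1/2$ is described by $h=\eta(v')=1-\eta(v)$. The restrictions reduce to $h\le1/2$ and $h\gamma+\theta(1-\gamma)\le\delta_1$.

The first law has $\theta=1/2$, and allows $h\le1/4$. The second has $\theta=1/2-t$, where $t=\min\{\gamma/4,1/(4\sqrt N)\}$. It allows $h\le h'$, where
$$h'=\frac14+\frac{t(1-\gamma)}\gamma\in\Big[\frac14+\frac t{2\gamma},\ \frac12\Big].$$
Under both laws, the completion $h=0$ verifies (S2).

Under the first law, consider the rule that classifies the labeled points correctly and has $\phi(v)=0$ and $\phi(v')=1/2$. It has $U_0=1/16$ and worst-case power $\frac12+\frac3{16}$.

Any classifier that is valid under the second law satisfies $\frac{h'}2\{\phi(v)+\phi(v')\}\le\frac1{16}$. Under the first law with $h=1/4$, its power is at most
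$$\frac12+\frac38\{\phi(v)+\phi(v')\}\le\frac12+\frac3{64h'}.$$
Its excess risk is therefore at least
$$\frac3{16}\Big(1-\frac1{4h'}\Big)\ge\frac38\Big(h'-\frac14\Big)\ge\frac3{512}\min\Big\{1,\frac1{\sigma\sqrt N}\Big\}.$$

The two experiments differ only in $N/4$ Bernoulli observations, each with relative entropy at most $4t^2$. By Pinsker's inequality, their total variation distance is at most $t\sqrt{N/2}<1/4$. So under the first law, with probability at least $1-\zeta-1/4\ge1/2$, the output is valid for the second law. □

### B.8 Proof of Proposition 5.1

In the rank coordinate $z=1-u$, we have $B_0=B_1=\Gamma$. A rank curve $H$ with $H(1)=p$ is thus plausible exactly when $\int(H-\Gamma)_+\le e$ and $H(z)\le pz$ for all $z$. Strict convexity gives $\Gamma(z)<pz$ on $(0,1)$.

Let $M(z)$ be the infimum of $pU_0(\phi)$ over classifiers with $P_X\phi=z$. Define $M^{\det}(z)$ in the same way over deterministic classifiers. Both functions are nondecreasing and 1-Lipschitz, as one sees by adding or removing approved mass. Both are at least Γ, because Γ is plausible.

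Since $p$ is known, the worst-case power of φ is $\{P_X\phi-pU_0(\phi)\}/(1-p)$. The best power at level α is therefore $(z^*-\alpha p)/(1-p)$. Here $z^*$ is the largest solution of $M(z)=\alpha p$, or of $M^{\det}(z)=\alpha p$ in the deterministic case. The expansions below hold uniformly for $z$ near $z_\alpha$.

*All classifiers.* Choose $h$ so that the chord of Γ over $[z-h,z+h]$ cuts off area $ce$. Draw the cutoff rank uniformly from this interval. For every plausible $H$, the approved class 0 mass is
$$\frac1{2h}\int_{z-h}^{z+h}\{(1-c)\Gamma+cH\}\le\frac1{2h}\Big(\int_{z-h}^{z+h}\Gamma+ce\Big)=\frac{\Gamma(z-h)+\Gamma(z+h)}2.$$

For the reverse inequality, let $\tilde\Gamma$ be Γ with this arc replaced by its chord, and put $H=\Gamma+(\tilde\Gamma-\Gamma)/c$. For small $e$, this curve has slopes in $[0,1]$ and is plausible. Under it, the class 0 curve of the full population is the convex function $\tilde\Gamma$. By the classical NP lemma, every classifier with approval rate $z$ then approves class 0 mass at least $\tilde\Gamma(z)$. Hence $M(z)=\{\Gamma(z-h)+\Gamma(z+h)\}/2$.

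Taylor expansion gives $ce\sim\frac23\pi'(z)h^3$ and $M(z)-\Gamma(z)\sim\frac12\pi'(z)h^2$. Thus
$$M(z)-\Gamma(z)\sim(9\pi'(z)/32)^{1/3}(ce)^{2/3}.\tag{B.7}$$

*Deterministic classifiers.* By (3.4), a set $O$ of ranks with measure $z$ has worst-case class 0 mass
$$(1-c)\int_O\pi+c\{z-r_{\mathcal K}(\mathbb 1_O,p)\}.$$
The threshold set $[0,z]$ minimizes the first term. It also has the largest rank curve, hence the largest $r_{\mathcal K}$, so it minimizes the second term. Thresholds are therefore optimal among deterministic classifiers.

For this set, write $r=z-\Gamma(z)-h$. The curve of Lemma 3.3 exceeds Γ at rank $y$ by
$$\Big(h-\int_y^z(1-\pi)\Big)_+\quad\text{if }y\le z,\qquad\Big(h-\int_z^y\pi\Big)_+\quad\text{if }y\ge z.$$
This excess has area asymptotic to $h^2/\{2\pi(z)(1-\pi(z))\}$. The dominance restriction is inactive for small $h$. Setting the area equal to $e$ gives
$$M^{\det}(z)-\Gamma(z)=ch\sim c\sqrt{2\pi(z)(1-\pi(z))\,e}.\tag{B.8}$$

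In each case $z^*\to z_\alpha$, and $z_\alpha-z^*$ is asymptotic to the gap in (B.7) or (B.8) divided by $\Gamma'(z_\alpha)=\pi(z_\alpha)$. Dividing by $1-p$ gives the two formulas. □
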